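\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\here}{\mathsf{here}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hp}{\widehat p}
\newcommand{\hh}{\widehat h}

\title{Tree Search With Distributional Predictions:\\ Additive Optimality and Sharp Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm with a good prediction should cost little more than one that knows the truth. We ask how much more for search on trees, where a query at a vertex reveals the direction of a hidden target. The target has an unknown distribution $p$, and the algorithm sees a prediction $\hp$ at unknown earth mover's distance $\eta$ from $p$. On trees of pathwidth $k$, Dinitz and Dong achieved $O(H(p)+k\log\eta)$ expected queries.

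We give a deterministic algorithm that uses
\[
\OPT(p)+O\bigl(1+k\log(1+\eta/k)+\log\OPT(p)\bigr)
\]
expected queries, where $\OPT(p)\le H(p)+1$ is the cost of the best strategy that knows $p$. The overhead has the optimal order for all $k\ge1$ and $\eta\ge1$. It follows from a bound for arbitrary trees, in which the tree-depth of balls takes the place of pathwidth.

A second algorithm uses $H(p)+k\log(1+\eta/k)+2\log\log(4+\eta/k)+O(k)$ expected queries, and we show that both leading constants are optimal. Such a bound was previously known only on paths.
\end{abstract}

\section{Introduction}

A learning-augmented algorithm receives a prediction about its input, with no promise that the prediction is right. Its guarantee is a function of the prediction error. Ideally it pays the optimal cost of the true instance, plus an overhead that is small when the error is small.

Search in a sorted array is the standard first example. Doubling search~\cite{BY76} finds a target at distance $\eta$ from a predicted position with $O(\log\eta)$ queries.\footnote{Logarithms are in base $2$. In bounds quoted from earlier work, $\log\eta$ should be read as $\log(2+\eta)$.} Dinitz et al.~\cite{DILMNV24} let both the truth and the prediction be distributions. They obtained $O(H(p)+\log\eta)$ expected queries, where $H$ is the entropy and $\eta$ is now the earth mover's distance. Dinitz and Dong carried these results to trees of pathwidth $k$, first for point predictions~\cite{DD26a} and then for the following problem~\cite{DD26b}.

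\begin{definition}
An instance of \emph{Distributional Search on Trees} consists of a tree $T=(V,E)$ and two distributions $p,\hp$ on $V$. The algorithm sees only $T$ and $\hp$. A target $t$ is drawn from $p$. A query at $v$ returns $\here$ if $v=t$, and otherwise the next vertex on the path from $v$ to $t$. The cost is the expected number of queries, up to and including the query at $t$.
\end{definition}

The main theorem of~\cite{DD26b} bounds this cost by $O(H(p)+k\log\eta)$. The natural point of comparison is $\OPT(p)$, the least cost of a strategy that knows $p$. Entropy can be far larger: the uniform distribution on the leaves of a large star has large entropy, while $\OPT(p)=2$. The algorithm of~\cite{DD26b} also relies on weighted centroids, and weighted centroid search can lose a factor approaching $2$ against $\OPT(p)$ even when $p$ is known~\cite{BGKK23}. Our goal is to tolerate prediction errors while losing no factor on $\OPT(p)$.

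\section{Our Results}

Two bounds describe the state of the art.
\begin{enumerate}
\item On trees of pathwidth $k$, the cost $O(H(p)+k\log\eta)$ is achievable~\cite{DD26b}.
\item On paths, Dong~\cite{Dong26} recently achieved $H(p)+\log(\eta+2)+2\log\log(\eta+2)+2$, and showed that both leading constants are optimal.
\end{enumerate}
Throughout, $\eta=\EMD(p,\hp)$, $k\ge1$, and
\[
L_k(x):=k\log(1+x/k).
\]
This function is increasing and concave, and $\min\{x,k\}\le L_k(x)\le x\log e$.

Our main algorithm follows a nearly optimal search tree for $\hp$. Searching for a misplaced target at regular intervals would waste a constant fraction of the queries, so it waits for evidence that the prediction is wrong. The evidence is that the feasible subtree is still close to a vertex queried long ago. We show that this is exponentially unlikely under $\hp$. On the other hand, it must happen soon after the search for the true target separates from the search for a nearby predicted one. When it happens, the algorithm makes one short recovery search. Recovery budgets grow geometrically and each is used at most once, so failed recoveries are cheap.

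\begin{theorem}\label{thm:main}
There is a deterministic algorithm for Distributional Search on Trees whose cost, on every tree of pathwidth at most $k$ and for all $p$ and $\hp$, is at most
\[
\OPT(p)+O\bigl(1+L_k(\eta)+\log\OPT(p)\bigr).
\]
If $\hp=p$, its cost is $\OPT(p)+O(1)$.
\end{theorem}

Since $\OPT(p)\le H(p)+1$, this implies the main theorem of~\cite{DD26b}. The algorithm does not use pathwidth, and we prove a more general statement. Let $B(v,r)$ be the ball of radius $r$ around $v$. The \emph{tree-depth} $\td(G)$ of a tree $G$ is the least worst-case number of queries of a deterministic search in $G$. Define
\[
\tau(s,t)=\max_{v\in\{s,t\}}\td\bigl(B(v,\dist(s,t))\bigr),
\qquad
W_\tau(p,\hp)=\min\E\,\tau(s,t),
\]
where the minimum is over couplings of $s\sim\hp$ and $t\sim p$.

\begin{theorem}\label{thm:general}
On every tree, the same algorithm has cost at most $\OPT(p)+O\bigl(W_\tau(p,\hp)+\log\OPT(p)\bigr)$.
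\end{theorem}

A deterministic algorithm with point prediction $s$ needs $\td(B(s,r))$ queries in the worst case, even if it is told that the error is at most $r$. Theorem~\ref{thm:general} thus charges errors according to the local difficulty of the tree. For example, a complete binary tree with edges subdivided into long paths can have large pathwidth, yet $\tau(s,t)=O(\log(2+\dist(s,t)))$ for nearby $s$ and $t$.

A different algorithm obtains the optimal leading constant on the error term.

\begin{theorem}\label{thm:sharp}
There is a deterministic algorithm whose cost, on every tree of pathwidth at most $k$ and for all $p$ and $\hp$, is at most
\[
\min\bigl\{H(p),\ \OPT(p)+L_k(\OPT(p))\bigr\}+L_k(\eta)+2\log\log(4+\eta/k)+O(k).
\]
\end{theorem}

For $k=1$ this recovers the bound of~\cite{Dong26} up to an additive constant. For larger $k$, the doubly logarithmic term is still paid only once. Moreover, $L_k(h)\le\varepsilon h+k\log(2/\varepsilon)$ for all $\varepsilon\in(0,1]$. Taking $\varepsilon=1/\log(2+\eta/k)$ shows that the cost is at most $(1+o(1))(\OPT(p)+L_k(\eta))$ as $\eta/k\to\infty$, uniformly over instances.

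\paragraph{Robustness and Running Time.}
The main algorithm makes $O(\log n)$ queries on every target, where $n=|V|\ge2$; see the end of Section~\ref{sec:main}. Both algorithms run in polynomial time. This uses three known results: an optimal search tree on a tree has a fully polynomial approximation scheme~\cite{Ber24} (see also~\cite[Section 1.2.2]{Szy26}), a search tree of minimum height can be found in linear time~\cite{Sch89}, and spine decompositions can be found in polynomial time~\cite{DD26a}. The query bounds do not depend on these results. The hidden constants in Theorems~\ref{thm:main} and~\ref{thm:general} are large, and we have not optimized them.

\section{A Matching Lower Bound}

The lower bound of~\cite{DD26b} treats entropy and error on separate instances and up to constant factors. Its instances for the error term have $\eta\ge k^3/2$, where $k\log\eta$ and $L_k(\eta)$ have the same order. We show that the two costs add on a single instance, and that both growing terms of the overhead in Theorem~\ref{thm:main} are needed.

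\begin{theorem}\label{thm:lower}
Let $k,N,h$ be positive integers. In each case below there are a tree of pathwidth at most $k$ and maximum degree at most $3$, and a prediction $\hp$, with the stated property.
\begin{enumerate}[(i)]
\item For $\eta\ge k$: every deterministic or randomized algorithm has cost at least $H(p)+L_k(\eta)-5k$ on some $p$ with $H(p)=\log N$ and $\EMD(p,\hp)\le\eta$.
\item For $\eta\ge1$: every deterministic or randomized algorithm has cost at least $\OPT(p)+\Omega(L_k(\eta)+\log h)-O(1)$ on some $p$ with $\OPT(p)\le h$ and $\EMD(p,\hp)\le\eta$.
\end{enumerate}
\end{theorem}

\section{Related Work}

\paragraph{Algorithms with Distributional Predictions.}
See~\cite{MV21} for a survey of algorithms with predictions. We use the model of~\cite{DILMNV24,DD26b}. Reducing many starting points to two anchors is an idea from~\cite{DD26b}, and our recovery sub-routine is a simple variant of their boundary compression. Dong~\cite{Dong26} obtains sharp constants on paths by convolving the prediction with a noise distribution. Our second algorithm applies this idea on each spine of the decomposition of~\cite{DD26a}. It shares the scale of the noise between spines through a Bayesian mixture, a standard device in universal coding. The instances for Theorem~\ref{thm:lower}(i) combine the blocks of~\cite{Dong26} with the stretched trees of~\cite{DD26a}. Megow, Stein and Verschae~\cite{MSV26} study a related model with partial information about the distribution, and compare with the optimum multiplicatively.

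\paragraph{Search in trees and graphs.}
Onak and Parys~\cite{OP06} studied worst-case search with direction queries. For a known distribution, Berendsohn and Kozma~\cite{BK22} gave an approximation scheme; the Steiner closure used in Lemma~\ref{lem:recover} is a standard tool in that line of work. Berendsohn, Golinsky, Kaplan and Kozma~\cite{BGKK23} proved that centroid trees are $2$-approximate. They also proved that each query of an optimal search tree removes at least a third of the remaining mass. Lemma~\ref{lem:balance} gives a weaker property of this kind starting from an arbitrary search tree. Lemma~\ref{lem:linger} turns the observation behind their $2$-approximation into a tail bound.

\section{Preliminaries and Notation}

Subtrees are connected, and we identify them with their vertex sets. The earth mover's distance $\EMD(p,\hp)$ is the minimum of $\E\,\dist(s,t)$ over couplings of $s\sim\hp$ and $t\sim p$.

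\begin{definition}[Search tree]
A search tree $S$ on a tree $T$ has a vertex $v$ of $T$ as its root, and below it one search tree on each component of $T-v$. The root has depth $1$, and each vertex counts as its own ancestor.
\end{definition}

A search tree is a strategy that queries the ancestors of the target in order. We write $D(x)$ for the depth of $x$ and $v_j(x)$ for its ancestor of depth $j$. The \emph{feasible subtree} $F_j(x)$ is the set of descendants of $v_{j+1}(x)$ for $0\le j<D(x)$, and is empty for $j\ge D(x)$. It consists of the candidates left after $j$ queries. In particular, $F_j(y)=F_j(x)$ whenever $y\in F_j(x)$.

A query outside the current set of candidates has a known answer. Omitting such queries turns any deterministic algorithm into a search tree that is no slower on any target. A randomized algorithm is a distribution over deterministic ones. Hence $\OPT(p)=\min_S\E_{t\sim p}D(t)\ge1$, and $\td(T)$ is the least height of a search tree on $T$. We use three standard facts.

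\begin{enumerate}[(F1)]
\item Let $S$ be a search tree on $T$ and $G$ a subtree of $T$. Then $G$ has a unique vertex of least depth, and it is an ancestor of all of $G$. There is a search tree $S|_G$ on $G$ in which the ancestors of $x$ are its ancestors in $S$ that lie in $G$~\cite[Section 2]{BGKK23}. In particular, $\td(G)\le\td(T)$.
\item Given weights $q\ge0$ of total at most $1$, weighted centroid search finds $x$ within $\log(1/q(x))+1$ queries. Indeed, each miss at least halves the remaining weight.
\item A tree of pathwidth at most $k\ge1$ has a path whose deletion leaves components of pathwidth at most $k-1$~\cite{Sud04,DD26a}. A tree of pathwidth $0$ is a single vertex.
\end{enumerate}

\begin{definition}
For an integer $m\ge1$, let $U_m(v)$ be the largest ball centered at $v$ whose tree-depth is at most $m$.
\end{definition}

If $v$ lies on the path from $u$ to $t$, then $B(v,\dist(v,t))\subseteq B(u,\dist(u,t))$. For such $v$, (F1) gives
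\begin{equation}\label{eq:mono}
t\in U_m(u)\ \Longrightarrow\ t\in U_m(v).
\end{equation}

\section{Main Algorithm and Analysis}\label{sec:main}

This section proves Theorem~\ref{thm:general}. We need two sub-routines. One makes the predicted mass fall geometrically along the search tree. The other looks for the target near a given set of anchors.

\subsection{The Balancing and Recovery Sub-routines}

Call a search tree \emph{balanced} if $\hp(F_{j+7}(x))\le\frac34\hp(F_j(x))$ for all $x$ and $j\ge0$.

\begin{lemma}[Balancing]\label{lem:balance}
Any search tree can be made balanced in polynomial time without increasing its cost under $\hp$.
\end{lemma}

\begin{proof}
We rebuild the tree from the top in blocks. Let $S$ be a search tree on a subtree $F$, and consider the feasible subtrees that can remain after its first four queries. If all have mass at most $\hp(F)/2$, keep the top four levels as a block and recurse below them.

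Otherwise one of them, $F'$, has $\hp(F')>\hp(F)/2$. Let $z$ be a $\hp$-weighted centroid of $F'$. Replace $S$ by the tree with root $z$ and subtrees $S|_C$, where $C$ ranges over the components of $F-z$. Each $C\cap F'$ is connected or empty and avoids $z$, so its mass is at most $\hp(F')/2$. Therefore
\[
\hp(F'\setminus C)\ge\hp(F')/2>\hp(F)/4,
\]
and in particular $\hp(C)\le\frac34\hp(F)$.

Every vertex gains at most one ancestor, namely $z$, which costs at most $\hp(F)$. Each of the four queries that preceded $F'$ lies in some component $C$ and ceases to be an ancestor of $F'\setminus C$. This saves more than $4\cdot\hp(F)/4$, so the cost does not increase. Make $z$ a block and recurse on each $S|_C$.

There are at most $n$ calls. Each block takes at most four queries and leaves at most $3/4$ of the mass. Any seven consecutive unsuccessful queries contain a whole block.
\end{proof}

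\begin{lemma}[Recovery]\label{lem:recover}
For a nonempty set $A\subseteq V$ and an integer $m\ge1$, there is a procedure $\textsc{Recover}(A,m)$ that makes at most $2|A|+2m$ queries and finds $t$ whenever $t\in U_m(a)$ for some $a\in A$.
\end{lemma}

\begin{proof}
Let $\bar A$ consist of $A$ and the vertices of degree at least $3$ in the smallest subtree containing $A$. All leaves of that subtree lie in $A$, so $|\bar A|\le2|A|$. Query all of $\bar A$. Unless $t$ is found, the answers identify the component $G$ of $T-\bar A$ that contains $t$. At most two vertices of $\bar A$ are adjacent to $G$, since the paths between three of them would branch at a vertex of $G$.

For each such neighbor $a'$, run a search tree of height at most $m$ on $U_m(a')$, abandoning it if an answer leaves the ball. If $t\in U_m(a)$ with $a\in A$, then the last vertex of $\bar A$ on the path from $a$ to $t$ is one of these neighbors $a'$. By~\eqref{eq:mono} we have $t\in U_m(a')$, so $t$ is found.
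\end{proof}

\subsection{The Distributional Algorithm}

Set $c=84$. Algorithm~\ref{alg:main} follows a fixed search tree $S$. Answers from failed recoveries are discarded, so $v_j=v_j(t)$ and $F_j=F_j(t)$ always refer to $S$ alone. The tree in line 1 exists by Lemma~\ref{lem:balance}. To compute it, apply that lemma to a $(1+1/n)$-approximation of the optimum.

\begin{algorithm}[ht]
\caption{Search with Recovery on Demand}\label{alg:main}
\begin{algorithmic}[1]
\State Let $S$ be a balanced search tree whose cost $\hh$ under $\hp$ is at most $\OPT(\hp)+1$
\State $m_0\gets\lceil2\log(2\hh)\rceil$; mark the \emph{budgets} $m_0,2m_0,4m_0,\dots$ as unused
\For{step $j=1,2,\dots$}
  \State Query the next vertex $v_j$ of $S$, and stop if the answer is $\here$
  \For{each unused budget $m$ with $3cm<j$}
    \If{$F_j\cap U_m(v_{j-3cm})\ne\emptyset$}
      \State Mark $m$ as used
      \State Run $\textsc{Recover}(\{v_{j-3cm},\dots,v_j\},m)$, and stop if it finds the target
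    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

By Lemma~\ref{lem:recover}, using budget $m$ costs $O(m)$ queries. All budgets up to $m$ together therefore cost $O(m)$. We first show that a target drawn from $\hp$ rarely comes close to using a large budget.

Say that a vertex $s$ \emph{lingers} for budget $m$ if $F_{i+cm}(s)\cap U_m(v_i(s))\ne\emptyset$ for some $1\le i<D(s)$. This is the test in line 6 with a third of the delay. Let $M(s)$ be the largest budget for which $s$ lingers, or $0$ if there is none.

\begin{lemma}[Lingering is rare]\label{lem:linger}
$\E_{s\sim\hp}M(s)=O(1)$.
\end{lemma}

\begin{proof}
Fix a budget $m$ and $i\ge1$. Condition on a nonempty value of $F_i(s)$ of positive mass. This determines $v_i(s)$, and hence $U=U_m(v_i(s))$. Let $R$ be a search tree on $U$ of height at most $m$. For a subtree $G$ that meets $U$, let $\phi(G)=2^{-\rho}$, where $\rho$ is the least depth in $R$ of a vertex of $G\cap U$. If $G\cap U=\emptyset$, let $\phi(G)=0$. Note that $\phi$ cannot increase when $G$ shrinks.

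Let $j\ge i$, and condition further on $F_j(s)=G$, where $G$ meets $U$. Then $s$ is distributed as $\hp$ conditioned on $G$. The set $G\cap U$ is connected, so by (F1) it has a unique vertex $z$ of least depth in $R$. We have $z\in F_{j+7}(s)$ exactly when $s\in F_{j+7}(z)$. Since $G=F_j(z)$ and $S$ is balanced, this has conditional probability at most $3/4$. In the other case $\phi$ at least halves. Hence
\[
\E\bigl[\phi(F_{j+7}(s))\mid F_j(s)=G\bigr]\le\tfrac78\,\phi(G).
\]
This also holds trivially when $\phi(G)=0$.

Since $c=7\cdot12$, iterating gives $\E\,\phi(F_{i+cm}(s))\le(7/8)^{12m}\le4^{-m}$. Every nonzero value of $\phi$ is at least $2^{-m}$. By Markov's inequality, $F_{i+cm}(s)$ meets $U$ with conditional probability at most $2^{-m}$.

Removing the conditioning and summing over $i$,
\[
\Pr[s\text{ lingers for }m]\le2^{-m}\sum_{i\ge1}\Pr[D(s)>i]\le2^{-m}\,\hh\le2^{-m/2},
\]
where the last step uses $m\ge m_0$. Thus $\E M(s)\le\sum_{m\ge1}m2^{-m/2}=O(1)$.
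\end{proof}

We next charge the search for any target $t$ to the search for any other vertex $s$. The danger is that the budget needed for $t$ is spent too early, or that a much larger one is spent as well. Either event would force $s$ to linger. Let $Q(t)$ be the number of queries that Algorithm~\ref{alg:main} makes on target $t$.

\begin{lemma}[Pointwise cost]\label{lem:point}
For all $s,t\in V$,
\[
Q(t)\le D(s)+O\bigl(m_0+M(s)+\tau(s,t)\bigr)
\qquad\text{and}\qquad
Q(s)\le D(s)+O(M(s)).
\]
\end{lemma}

\begin{proof}
Suppose that budget $m$ is used at step $j$ on target $t$, and put $i=j-3cm$. Since $F_{i+cm}(t)\supseteq F_j(t)$,
\begin{equation}\label{eq:used}
F_{i+cm}(t)\cap U_m(v_i(t))\ne\emptyset.
\end{equation}
For $t=s$ this gives $m\le M(s)$, which proves the second bound.

For the first, let $v$ be the vertex of least depth in $S$ on the path from $s$ to $t$, and let $i^*$ be its depth. By (F1), $v$ is an ancestor of both $s$ and $t$. So $i^*\le D(s)$, and for $i<i^*$ we have $v_i(s)=v_i(t)$ and $F_i(s)=F_i(t)$. Let $m^*$ be the least budget with $m^*>M(s)$ and $m^*\ge\tau(s,t)$. Then
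\[
m^*\le m_0+2M(s)+2\tau(s,t).
\]
Also $t\in U_{m^*}(s)$, and so $t\in U_{m^*}(v)$ by~\eqref{eq:mono}.

Suppose that a budget $m\ge m^*$ is used at step $j$ on target $t$, and again put $i=j-3cm$. If $i+cm<i^*$, then~\eqref{eq:used} holds with $s$ in place of $t$, contradicting $m>M(s)$. Therefore
\begin{equation}\label{eq:late}
j\ge i^*+2cm.
\end{equation}

Let $j^*=i^*+3cm^*$. Budgets above $m^*$ are at least $2m^*$, so by~\eqref{eq:late} none is used in steps $1,\dots,j^*$. If $m^*$ is used at a step $j\le j^*$, then $j-3cm^*\le i^*\le j$. In that case $v=v_{i^*}$ is an anchor, and the recovery finds $t$ by Lemma~\ref{lem:recover}. Finally, suppose the algorithm reaches step $j^*$ and $v_{j^*}\ne t$. Then $m^*$ is still unused, and its test succeeds because $t\in F_{j^*}\cap U_{m^*}(v_{i^*})$.

So the algorithm stops by the end of step $j^*$, having used only budgets up to $m^*$. Hence $Q(t)\le j^*+O(m^*)\le D(s)+O(m^*)$.
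\end{proof}

Averaging compares the algorithm with $\OPT(\hp)$. To pass to $\OPT(p)$, we apply the same bound with truth and prediction exchanged.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $W=W_\tau(p,\hp)\ge1$. Average the first bound of Lemma~\ref{lem:point} over a coupling that attains $W$. By Lemma~\ref{lem:linger},
\begin{equation}\label{eq:forward}
\E_{t\sim p}Q(t)\le\OPT(\hp)+O\bigl(W+\log\OPT(\hp)\bigr).
\end{equation}
This holds for every pair of distributions, and $W_\tau$ is symmetric. Consider the algorithm with prediction $p$, run on a target drawn from $\hp$. Its cost is at least $\OPT(\hp)$, so
\[
\OPT(\hp)\le\OPT(p)+O\bigl(W+\log\OPT(p)\bigr).
\]
In particular $\log\OPT(\hp)=O(W+\log\OPT(p))$. Substituting both estimates into~\eqref{eq:forward} proves the theorem.
\end{proof}

For robustness, let $s$ be the root of $S$ in Lemma~\ref{lem:point}. Then $D(s)=1$ and $M(s)=0$. Also $\hh\le n$, and $\tau(s,t)\le\log n+1$ by (F2). Hence $Q(t)=O(\log n)$ for every $t$.

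\section{Sharp Constants for Bounded Pathwidth}

We now prove Theorem~\ref{thm:sharp}, and then deduce Theorem~\ref{thm:main}.

\subsection{Spines and Their Entropy}

Root $T$ arbitrarily, and call $T$ the \emph{piece} of level $1$. A piece $C$ of level $i$ will consist of a vertex $y_C$ and all its descendants in $T$, and will have pathwidth at most $k+1-i$. If $i\le k$, take the path in $C$ given by (F3) and add the path joining it to $y_C$. The result is the \emph{spine} $P_C$, a subtree with at most three leaves. The components of $C-P_C$ are pieces of level $i+1$. They have the required form because $P_C$ is connected and contains $y_C$, and because pathwidth does not increase in subgraphs. Pieces of level $k+1$ are single vertices.

Let $\mathcal C$ be the set of pieces of level at most $k$. All sums and products over pieces below range over $\mathcal C$. Each vertex lies in at most $k$ of these pieces, and their spines are disjoint. Let $\pr_C(v)$ be the vertex of $P_C$ closest to $v$; it equals $y_C$ when $v\notin C$. Let $p_C$ be the distribution of $\pr_C(t)$ for $t\sim p$ conditioned on $t\in C$, and define $\hp_C$ in the same way. Either is arbitrary when the condition has probability zero. Put
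\[
H^*(p)=\sum_Cp(C)\,H(p_C).
\]
This quantity ignores the choice among pieces attached to the same spine vertex, which one query reveals. Let $o_C$ be the optimal search cost on the tree $P_C$ for the distribution $p_C$.

\begin{lemma}[Splitting the optimum]\label{lem:split}
$\OPT(p)\ge1+\sum_Cp(C)(o_C-1)$.
\end{lemma}

\begin{proof}
Let $S$ be optimal for $p$, and let $t\in C$. We search $P_C$ for $x=\pr_C(t)$ by simulating $S|_C$. When $S|_C$ asks for $v$, we query $\pr_C(v)$, and stop if this vertex is $x$. Otherwise the answer at $v$ is known: it is the answer just received if $v\in P_C$, and it points toward $P_C$ if $v\notin P_C$.

Let $N_C(t)$ count the ancestors $v$ of $t$ in $S$ with $v\in C$ and $\pr_C(v)\ne\pr_C(t)$. The simulation makes at most $N_C(t)+1$ queries, so $\E[N_C(t)\mid t\in C]\ge o_C-1$. A vertex counted by $N_C(t)$ differs from $t$ and lies in no smaller piece containing $t$. Hence $D(t)\ge1+\sum_{C\ni t}N_C(t)$, and we take expectations.
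\end{proof}

\begin{lemma}\label{lem:entropy}
With $h=\OPT(p)$, we have $H^*(p)\le\min\{H(p),\ h+L_k(h)+4k\}$.
\end{lemma}

\begin{proof}
For $t\in C$, the set of vertices of $C$ that project to $\pr_C(t)$ has mass $p(C)p_C(\pr_C(t))$. It contains $t$ and every smaller piece containing $t$. Thus $p(t)\le\prod_{C\ni t}p_C(\pr_C(t))$. Taking logarithms and expectations gives $H^*(p)\le H(p)$.

In a search tree on $P_C$, at most one vertex has three children and the others have at most two. So at most $2^j$ vertices have depth $j$. Let $X\sim p_C$, and let $Y$ be its depth in an optimal search tree. A positive integer random variable of mean $o_C$ has entropy at most $\log(e\,o_C)$. Hence
\[
H(p_C)=H(X\mid Y)+H(Y)\le o_C+\log(e\,o_C).
\]
We have $\sum_Cp(C)\le k$, and Lemma~\ref{lem:split} gives $\sum_Cp(C)o_C\le h+k$. With $\beta=1+h/k$, use $\log o_C\le\log\beta+o_C/\beta$ and sum over pieces. This yields $H^*(p)\le(h+k)+k\log e+L_k(h)+k$.
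\end{proof}

\subsection{The Smoothing Algorithm}

For each scale $a\in\{0,\dots,\lceil\log n\rceil\}$, define
\[
K_a(r)=\frac{2^{-\lfloor r/2^a\rfloor}}{6\cdot2^a},
\qquad
q_{C,a}(x)=\frac12K_a(\dist(y_C,x))+\frac12\sum_{z\in P_C}\hp_C(z)K_a(\dist(z,x))
\quad(x\in P_C).
\]
A spine has at most three vertices at any given distance from one of its vertices, and $\sum_{r\ge0}K_a(r)=1/3$. So $q_{C,a}$ is positive and has total at most $1$.

If $t\in C$, queries on $P_C$ behave as in a search of $P_C$ for $x=\pr_C(t)$. The query at $x$ is recognizable: it returns either $\here$ or the root of the next piece containing $t$. Algorithm~\ref{alg:smooth} searches the spines in turn.

\begin{algorithm}[ht]
\caption{Smoothed Spine Search}\label{alg:smooth}
\begin{algorithmic}[1]
\State $C\gets T$; $w_a\gets1/((a+1)(a+2))$ for every scale $a$
\While{$C\in\mathcal C$}
  \State $q\gets\sum_aw_aq_{C,a}\big/\sum_aw_a$
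  \State Run $q$-weighted centroid search on $P_C$ until $x=\pr_C(t)$ is queried
  \State $w_a\gets w_a\,q_{C,a}(x)$ for every scale $a$
  \State Stop if $x=t$; otherwise let $C$ be the piece indicated by the answer at $x$
\EndWhile
\State Query the only vertex of $C$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We first analyze a fixed scale. The mixture will then compete with the best one.

\begin{lemma}[Cost of one scale]\label{lem:scale}
For every scale $a$,
\[
\E_{t\sim p}\sum_{C\ni t}\log\frac1{q_{C,a}(\pr_C(t))}\le H^*(p)+ka+\frac\eta{2^a}+5k.
\]
\end{lemma}

\begin{proof}
Draw $(s,t)$ from a coupling that attains $\eta$. For $C\ni t$, put $x_C=\pr_C(t)$ and $r_C=\dist(\pr_C(s),x_C)$. The $r_C$ edges between these two projections lie on the path from $s$ to $t$. Since the spines are disjoint, $\sum_{C\ni t}r_C\le\dist(s,t)$. Write
\[
\log\frac1{q_{C,a}(x_C)}=\log\frac1{p_C(x_C)}+\log\frac2{K_a(r_C)}+\log R_C,
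\qquad
R_C=\frac{p_C(x_C)K_a(r_C)}{2q_{C,a}(x_C)}.
\]
Sum over $C\ni t$ and take expectations. The first terms give $H^*(p)$. Each second term is at most $a+r_C/2^a+4$, so these give at most $ka+\eta/2^a+4k$.

If $s\notin C$, then $\pr_C(s)=y_C$, and so $R_C\le1$. If $s\in C$, we use $\log R_C\le R_C$. For $x,z\in P_C$, the event that $s,t\in C$, $\pr_C(s)=z$ and $x_C=x$ has probability at most $\hp(C)\hp_C(z)$. Therefore
\[
\E\bigl[R_C\mathbf 1\{s,t\in C\}\bigr]
\le\hp(C)\sum_{x\in P_C}p_C(x)\,\frac{\sum_z\hp_C(z)K_a(\dist(z,x))}{2q_{C,a}(x)}
\le\hp(C).
\]
The third terms thus contribute at most $\sum_C\hp(C)\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By (F2), an iteration makes at most $\log(1/q(x))+1$ queries. It also multiplies $\sum_aw_a$ by $q(x)$. The initial value of this sum is at most $1$. So the product of the values $q(x)$ over all iterations is at least the final value of any $w_a$. For every scale $a$, the number of queries on target $t$ is therefore at most
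\[
k+1+2\log(a+2)+\sum_{C\ni t}\log\frac1{q_{C,a}(\pr_C(t))}.
\]
Take $a=\lceil\log(1+\eta/k)\rceil$, which is a scale because $\eta\le n-1$. Then $ka\le L_k(\eta)+k$ and $\eta/2^a\le k$. By Lemma~\ref{lem:scale}, the cost is at most
\[
H^*(p)+L_k(\eta)+2\log\log(4+\eta/k)+O(k).
\]
Lemma~\ref{lem:entropy} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that $\td(B(v,r))=O(1+L_k(r))$. If $r\le k$, following the answers from $v$ takes at most $r+1\le L_k(r)+1$ queries. If $r>k$, run Algorithm~\ref{alg:smooth} with the point mass at $v$ as its prediction. By Theorem~\ref{thm:sharp} applied to point masses, it finds every target in $B(v,r)$ with $O(k+L_k(r))=O(L_k(r))$ queries. Restricting its search tree to the ball proves the claim.

Jensen's inequality now gives $W_\tau(p,\hp)=O(1+L_k(\eta))$, so the first statement follows from Theorem~\ref{thm:general}. If $\hp=p$, Lemma~\ref{lem:linger} and the second bound of Lemma~\ref{lem:point} show that Algorithm~\ref{alg:main} has cost at most $\hh+O(1)=\OPT(p)+O(1)$.
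\end{proof}

\section{Lower Bound}

Both constructions fix the prediction and draw the true distribution at random. The algorithm does not see this choice. Its average cost is therefore at least the optimal cost for the average of the true distributions.

\subsection{A Prediction-Error Lower Bound}

\begin{lemma}\label{lem:comb}
For all positive integers $k,\ell,N$, there are a tree of pathwidth at most $k$ and maximum degree at most $3$, and a prediction $\hp$, with the following property. Every algorithm has cost at least $1+\log N+k(\log\ell-3)$ on some $p$ that is uniform on $N$ vertices and has $\EMD(p,\hp)\le k\ell$.
\end{lemma}

\begin{proof}
Let $G_0$ be a single vertex, called a \emph{terminal}. Let $G_i$ be a path on $\ell$ vertices, rooted at one end, with each vertex joined to the root of its own copy of $G_{i-1}$. Build $T$ like $G_k$, except that the top path has $N\ell$ vertices, divided into $N$ consecutive blocks of $\ell$ vertices.

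The maximum degree is at most $3$. The pathwidth is at most $k$ by induction. Indeed, add each path vertex to all bags of a path decomposition of its copy, and link consecutive decompositions by a bag holding the two path vertices.

Let $\hp$ be uniform on the first vertices of the blocks. Below each block choose one terminal uniformly at random, and let $p$ be uniform on the $N$ chosen terminals. Each is within distance $k\ell$ of the first vertex of its block, so $\EMD(p,\hp)\le k\ell$. The average $\bar p$ of $p$ is uniform on all terminals.

The paths of the construction are valid spines, and each $\bar p_C$ is uniform on its spine. In a search tree on a path with $u$ vertices, fewer than $2^j$ vertices have depth at most $j$. So the uniform distribution on this path costs at least
\[
\sum_{j=0}^{\lceil\log u\rceil-1}(1-2^j/u)\ge\log u-2.
\]
The pieces of each level have total mass $1$ under $\bar p$. Lemma~\ref{lem:split} now gives $\OPT(\bar p)\ge1+\log N+k(\log\ell-3)$, and some choice of $p$ is at least as costly as the average.
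\end{proof}

\subsection{A Logarithmic Lower Bound at Unit Error}

An optimal strategy gains by placing likely targets exactly at its splitting points. Shifting the targets by one position is enough to take away part of this gain.

\begin{lemma}\label{lem:shift}
For every integer $h\ge1$, there are a path and a prediction $\hp$ such that every algorithm has cost at least $\OPT(p)+(\log h-1)/2$ on some $p$ with $\OPT(p)\le h$ and $\EMD(p,\hp)\le1$.
\end{lemma}

\begin{proof}
Take a path consisting of $2^h-1$ consecutive pairs of vertices. View the pairs, in order, as the nodes of a complete binary search tree of height $h$. Give a pair $g$ of depth $j$ the weight $\omega_g=2^{1-j}/h$. Let $p_0$ put these weights on the left vertices of the pairs, let $p_1$ put them on the right vertices, and set $\hp=p_0$. Both distributions are within distance $1$ of $\hp$. Following the complete tree shows that $\OPT(p_0),\OPT(p_1)\le(h+1)/2\le h$.

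Consider any search tree on the path. By (F1), one vertex of each pair $g$ is an ancestor of the other. Let their depths be $\alpha_g<\beta_g$. At most $2^{j-1}$ pairs have $\alpha_g=j$. Under this constraint $\sum_g\omega_g\alpha_g$ is smallest when heavier pairs get smaller depths, so it is at least $(h+1)/2$.

The deeper vertex of a pair has no child on the side of its partner. Attach a new leaf there, at distance $\beta_g$ from the root. The tree is still binary, so Kraft's inequality gives $\sum_g2^{-\beta_g}\le1$. By Gibbs' inequality,
\[
\sum_g\omega_g\beta_g\ge H(\omega)=\log h+(h-1)/2.
\]
The average of the costs under $p_0$ and $p_1$ is $\frac12\sum_g\omega_g(\alpha_g+\beta_g)\ge(h+\log h)/2$. This bound survives averaging over the algorithm's randomness, so one of $p_0,p_1$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), apply Lemma~\ref{lem:comb} with $\ell=\lfloor\eta/k\rfloor\ge(1+\eta/k)/3$.

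For (ii), take $N=1$ in Lemma~\ref{lem:comb}, so that $\OPT(p)=1$. If $\eta\ge16k$, then $\ell=\lfloor\eta/k\rfloor\ge16$ gives overhead at least $k(\log\ell-3)=\Omega(L_k(\eta))$. If $16\le\eta<16k$, use $\ell=16$ and $\lfloor\eta/16\rfloor$ in place of $k$. The overhead is then at least $\lfloor\eta/16\rfloor=\Omega(L_k(\eta))$. If $\eta<16$, then $L_k(\eta)=O(1)$. Lemma~\ref{lem:shift} gives overhead at least $(\log h-1)/2$. The construction with the larger overhead proves the claim.
\end{proof}

\end{document}
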